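# The Price of Limited Context for Constituency Parsing

Claude

*Autonomous unpublished manuscript*

## Abstract

Neural parsers based on syntactic distances or on transitions usually commit to each decision after seeing a limited amount of context. Li and Risteski (2021) showed that such parsers can fail to return the max-likelihood parse under a probabilistic context-free grammar (PCFG). Their criterion is exact recovery, so it does not distinguish a parse that is slightly worse than the best from one that is useless.

We ask *how much likelihood a parser must give up when its context is limited*, and answer the question for smooth PCFGs, in which all rules have positive probability. For every such grammar, a syntactic distance with a window of $L$ words loses at most $\tilde O(L^{-1/2})$ nats per word in expectation, uniformly in the sentence length. This holds even when the sentences come from a different grammar. The exponent is optimal: on one fixed smooth PCFG, every left-to-right parser with look-ahead $L$ and beam width $K$ loses $\tilde\Omega((L+\log^2K)^{-1/2})$ nats per word. The main tool is a new concentration inequality. On PCFG sentences of length $n$, every statistic that is Lipschitz in edit distance fluctuates by only $\tilde O(\sqrt n)$, as if the words were independent.

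## 1 Introduction

Many neural approaches to syntax read a sentence through a narrow opening. The Parsing-Reading-Predict Network (Shen et al., 2018) computes syntactic distances from a fixed window. The ON-LSTM (Shen et al., 2019) computes them from left to right. Incremental transition-based models (Dyer et al., 2016) extend one partial parse, or a beam of them, word by word. Li and Risteski (2021) proved that these restrictions matter. For every look-ahead, they constructed a PCFG on which distance-based and transition-based parsers almost never return the max-likelihood parse.

In their grammars each sentence has exactly one parse, so any mistake produces a tree of probability zero. Learned grammars are usually different. A neural PCFG (Kim et al., 2019) gets its rule probabilities from a softmax, so every tree has positive probability and mistakes come in degrees. This suggests a quantitative question:

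*For a fixed PCFG, how much less likely than the max-likelihood parse is the best parse that can be produced with $L$ words of context?*

It is not clear that the loss per word should tend to zero as $L$ grows. The max-likelihood parse of an ambiguous grammar need not resemble the tree that generated the sentence, and it might draw a constant fraction of its score from constituents much longer than $L$. On worst-case sentences this does happen, even when $L$ is a constant fraction of the sentence length.

We show that on typical sentences the loss per word is at most $L^{-1/2}$, up to logarithms, whatever the smooth grammar. A window of $L$ words and the position index are enough to achieve this rate. We also show that the rate cannot be improved, even with the entire left context, unlimited computation, and a beam of width $e^{\sqrt L}$.

## 2 Overview of Results

A sentence $W=w_1\dots w_n$ is drawn from a PCFG $H$, conditioned on its length, and is parsed according to a PCFG $G$. The main case is $H=G$. Allowing them to differ also covers a learned grammar applied to data from a sparse true grammar. The *loss* of a parser is the log-probability of the max-likelihood parse minus the log-probability of the parse it returns.

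We assume that $G$ is *smooth*, meaning that all its rules have positive probability. We assume that $H$ is *branching*, meaning that it is strongly connected, aperiodic and not linear. Every smooth grammar is branching. For formal definitions, see Section 4.

### 2.1 Bounded context

**Theorem (Informal, bounded context suffices).** *For every smooth $G$ and branching $H$, there is a syntactic distance that depends only on the position and on a window of $L$ words to each side, and whose expected loss is $O(n\log^5L/\sqrt L)$. The same holds for a transition-based parser with look-ahead $L$.*

The parser cuts the sentence into blocks and parses each block optimally. The difficulty is to prove that no global parse does much better. The formal statement is Theorem 3. Corollary 1 adds that, for generic weights, the two parses also use each rule nearly equally often.

The proof rests on a fact about PCFGs that does not involve parsing.

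**Theorem (Informal, concentration in edit distance).** *Suppose that inserting or deleting one word changes $g(W)$ by at most $1$. On sentences of length $n$ from a branching PCFG, $g(W)$ lies within $O(\sqrt n\log^4n)$ of a deterministic value with high probability.*

For a formal statement, see Theorem 1 in Section 5.

### 2.2 Left-to-right parsing and beam search

**Theorem (Informal, the rate is optimal).** *There is a smooth PCFG $G_\star$ such that, on long sentences from $G_\star$, every left-to-right parser with look-ahead $L$ and beam width $K$ has loss $\Omega(n/(\sqrt\Lambda\log\Lambda))$, where $\Lambda=L+\log^2K+2$.*

A loss of $\epsilon$ per word can therefore always be reached with look-ahead $\tilde O(\epsilon^{-2})$, and $G_\star$ requires this much. With a fixed look-ahead, $G_\star$ requires a beam of width $\exp(\tilde\Omega(1/\epsilon))$. The formal statement is Theorem 4. Theorem 5 shows that the positive result fails when $H$ is linear.

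### 2.3 The counterexample

The terminals of $G_\star$ are an opening bracket $o$, two closing brackets $c_0,c_1$, and a filler $x$. The grammar prefers to group $o$ with an immediately following $x$ exactly when the matching closing bracket is $c_1$. For instance, it prefers $(o\,(x\,c_0))$ and $((o\,x)\,c_1)$. In a random string, about an $L^{-1/2}$ fraction of the brackets close more than $L$ words after they open, and for these a left-to-right parser has to guess.

**Definition 2.1 (Colored-bracket PCFG).** Let $u(o)=u(x)=1/3$ and $u(c_0)=u(c_1)=1/6$. Each terminal $a$ has two lexical non-terminals $a^+,a^-$, said to be *of type* $a$. Their rules have weights
$$a^+\to a:\ u(a),\qquad a^-\to a:\ \tfrac13u(a),\qquad a^\pm\to b:\ \tfrac23u(b)\quad(b\ne a).$$
The other non-terminals are $S,E,Q,R_0,R_1,R_x$, and they have only binary rules. The following *core rules* have weight $1$, where a terminal stands for either non-terminal of its type:
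$$
\begin{aligned}
&Q\to o\,x,\\
&R_0\to x\,Y,\quad R_0\to E\,Y &&\text{for } Y\in\{c_0,R_0\},\\
&R_x\to x\,Y,\quad R_1\to E\,Y,\quad E\to Q\,Y &&\text{for } Y\in\{c_1,R_1,R_x\},\\
&E\to o\,Y &&\text{for } Y\in\{c_0,c_1,R_0,R_1\}.
\end{aligned}
$$
The start symbol $S$ has the same core rules as $E$. Every other binary rule without $S$ on its right side has weight $2/3$.

We turn weights into probabilities in the usual way (Chi, 1999). Scale the lexical weights by a small constant, so that the total weight $Z_A$ of the trees rooted at each $A$ is finite. Then multiply the weight of $A\to BC$ by $Z_BZ_C/Z_A$, and that of $A\to a$ by $1/Z_A$. In the resulting PCFG $G_\star$, trees with the same number of leaves have probabilities proportional to their original weights.

## 3 Related Works

Li and Risteski (2021) introduced the representational study of limited-context parsers on PCFGs, following a suggestion of Htut et al. (2018). Parsing in bounded pieces (Eisner and Smith, 2005) and left-to-right beam search (Roark, 2001) are established techniques. Our contribution is to determine the rate at which they approach the optimal likelihood. Kociumaka and Saha (2014) approximate the optimal log-likelihood of an arbitrary string in matrix multiplication time, using the whole string. For next-word prediction, Sharan et al. (2018) show that short windows suffice on average when the mutual information between past and future is bounded.

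The closest mathematical work concerns independent letters. Alexander (1994) proved that the normalized expected length of a longest common subsequence converges at rate $O(\sqrt{\log n/n})$, and Lember, Matzinger and Torres (2012) extended this to general alignment scores. Xiong and Waterman (1997) studied the growth of optimal RNA folding energies. Gadgil and Krishnapur (2020) proved concentration for optimal non-crossing matchings of uniformly random strings. They observed, without a rate, that optimal structures on long enough blocks can be concatenated into a near-optimal one.

We follow Alexander in deriving a convergence rate from concentration. Our lower bound counts sets of deleted letters, as Gadgil and Krishnapur do. The concentration step in this literature uses independence, which PCFG sentences lack. Proving concentration for dependent sequences by coupling goes back to Marton (1996), who treated contracting Markov chains in Hamming distance. Our coupling works in edit distance. It is inspired by the transform of Pitman (1975), which changes the endpoint of a random walk while keeping its excursions.

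## 4 Preliminaries

Throughout, $c$ and $C$ are positive constants that depend only on the grammars, unless stated otherwise, and may change from line to line. We write $\eta(n)=\sqrt n\log^4(n+2)$. The edit distance $\mathrm{ed}$ counts insertions and deletions.

### 4.1 Probabilistic context-free grammars

All grammars are in Chomsky normal form, over a common set of terminals. The start symbol $S$ appears on no right side, there is no empty rule, and every non-terminal derives some terminal string. We write $P_{A,n}$ for the law of the string that $H$ derives from $A$, conditioned on having length $n$, whenever that event has positive probability. We set $P_n=P_{S,n}$.

**Definition 4.1 (Smooth PCFG).** A PCFG is *smooth* if its non-terminals other than $S$ are the union of two non-empty, possibly overlapping sets $\mathcal B$ and $\mathcal P$, and its rules of positive probability are exactly

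- $A\to BC$, for all $A\in\mathcal B\cup\{S\}$ and all $B,C\neq S$;
- $A\to a$, for all $A\in\mathcal P$ and all terminals $a$.

**Definition 4.2 (Branching PCFG).** Call a non-terminal *large* if it derives infinitely many terminal strings. A PCFG with $S$ large is *branching* if

1. for all large $A,B\ne S$, there is a derivation $A\Rightarrow^*uBv$ with $u,v$ terminal strings;
2. some rule $A\to BC$ has $A\neq S$ and both $B$ and $C$ large;
3. each large non-terminal derives strings of every sufficiently large length.

### 4.2 Loss

**Definition 4.3 (Loss).** Let $\tau$ be an unlabeled binary tree over a sentence $w$. Then $\mathrm{loss}(w,\tau)$ is the log-probability under $G$ of the most likely parse of $w$, minus that of the most likely parse of $w$ with shape $\tau$.

It is convenient to let the root carry any label other than $S$. The *score* of such a tree is the sum of the log-probabilities of its rules. Let $F(w,\tau)$ be the best score with shape $\tau$, and let $F(w)=\max_\tau F(w,\tau)$. For the empty string, set $F=0$.

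Let $G$ be smooth, with all log-probabilities of rules in $[-M,0]$. Relabeling the root changes one rule, so
$$\big|\mathrm{loss}(w,\tau)-(F(w)-F(w,\tau))\big|\le 2M.\tag{1}$$

**Lemma 1 (Cutting and joining).** *For smooth $G$:*

*(a) $F(uv)\ge F(u)+F(v)-M$.*

*(b) $|F(w)-F(w')|\le 3M\,\mathrm{ed}(w,w')$.*

*(c) Every $w$ of length $n\ge2$ can be written as $uvu'$, where $n/3\le|v|\le 2n/3$ and $F(w)\le F(v)+F(uu')+M$.*

*Proof.* For (a), join two optimal trees under a new root.

Now take an optimal tree for $uvu'$ with a proper subtree spanning $v$. Remove this subtree and its parent, and promote the sibling. This changes at most one remaining rule, so $F(uvu')\le F(v)+F(uu')+M$. Walking down from the root, always to the larger child, we reach a subtree of the size required in (c).

Taking $|v|=1$ shows that a deletion lowers $F$ by at most $M$. An insertion can be accommodated by adding two rules and changing one. This proves (b). ∎

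### 4.3 Parsers with limited context

A *syntactic distance* assigns a real number $d_t$ to the gap between $w_{t-1}$ and $w_t$. It induces a tree by splitting at the largest distance and recursing. A *transition-based parser* builds a tree by opening constituents, shifting words and closing constituents (Dyer et al., 2016).

Our lower bound holds for a class containing both. Let $\chi_i=1$ if $w_iw_{i+1}$ is a constituent of the output, and $\chi_i=0$ otherwise.

**Definition 4.4 (Left-to-right parser).** A map from sentences to binary trees has *look-ahead $L$ and beam width $K$* if the following holds. For all $n$ and $t$, and every value of $w_1\dots w_{t+L}$, the vector $(\chi_1,\dots,\chi_{t-2})$ takes at most $K$ values over all completions to length $n$.

For a syntactic distance, $\chi_i=1$ exactly when $d_{i+1}$ is smaller than its neighbors, with ties broken by position. Thus distances computed from $w_1\dots w_{t+L}$, including those of the ON-LSTM, satisfy the definition with $K=1$. A transition-based parser has fixed $\chi_i$ by the time it shifts $w_{i+2}$. Thus a search that keeps $K$ transition sequences after each word also satisfies the definition.

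### 4.4 Decomposition into pieces

Let $H$ be branching, and let $z_A(\ell)$ be the probability that $A$ derives a string of length $\ell$. The generating functions $Z_A(y)=\sum_\ell z_A(\ell)y^\ell$ of the large $A\ne S$ solve a polynomial system that is proper, positive, irreducible, nonlinear and aperiodic. By the Drmota–Lalley–Woods theorem (Flajolet and Sedgewick, 2009, Theorem VII.6), there is a common $\rho$ such that $z_A(\ell)=\Theta(\rho^{-\ell}\ell^{-3/2})$ as $\ell\to\infty$. The same estimate for $S$ follows from its rules.

Multiply the probability of $A\to BC$ by $Z_B(\rho)Z_C(\rho)/Z_A(\rho)$, and that of $A\to a$ by $\rho/Z_A(\rho)$. This gives a PCFG whose derivations are almost surely finite, and it leaves every $P_{A,n}$ unchanged. We replace $H$ by this grammar, so that for every large $A$,
$$\Pr(A\text{ derives a string of length }\ell)=\Theta(\ell^{-3/2}).\tag{2}$$

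We next reduce to a single non-terminal, as in Miermont (2008). Fix a large non-terminal other than $S$. We write it as $*$ and call it a *star*.

**Definition 4.5 (Piece).** A *piece* $\xi$ is the random string obtained by expanding $*$ once, and then expanding all other non-terminals until only terminals and stars remain. Let $\mu$ be its law. It has $|\xi|$ terminals and $k(\xi)$ stars. We set $\|\xi\|=|\xi|+k(\xi)$, $\lambda=\mathbb E|\xi|$ and $\psi(s)=\mathbb E s^{k(\xi)}$.

**Lemma 2 (Pieces are critical).** *The size $\|\xi\|$ has an exponential tail, $\mathbb Ek(\xi)=1$, and both $\Pr(k=0)$ and $\Pr(k\ge2)$ are positive.*

*Proof.* Let $J(y)$ be the Jacobian of the polynomial system. For $0<y<\rho$, differentiating the system gives $J(y)Z'(y)\le Z'(y)$, with $Z'(y)$ positive. So $J(y)$ has spectral radius at most $1$, and by continuity so does $J(\rho)$.

The mean offspring matrix of the large non-terminals other than $S$ is irreducible and similar to $J(\rho)$. Its spectral radius equals $1$, since otherwise lengths would have exponential tails, contrary to (2). Deleting the row and column of $*$ makes the radius strictly smaller. A piece is therefore generated by a subcritical branching process with bounded offspring, and its size has an exponential tail.

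Give each large non-terminal its weight in the right Perron eigenvector, and give all other symbols weight zero. Each expansion preserves the expected total weight, so optional stopping gives $\mathbb Ek=1$. Conditions 1 and 2 of Definition 4.2 give $\Pr(k\ge2)>0$, and hence $\Pr(k=0)>0$. ∎

A derivation from $*$ is thus a critical Galton–Watson tree of independent pieces, which we call a *$*$-tree*. For a set $\mathcal E$ of strings, define
$$\nu(\mathcal E)=\sum_{j\ge0}\Pr(\text{the concatenated yields of }j\text{ independent }*\text{-trees lie in }\mathcal E).$$

A forest with $n$ terminals has at most $2n$ pieces. Indeed, each piece with at most one star contains a terminal, and the pieces with two or more stars are fewer than those with none.

## 5 Concentration of PCFG Sentences in Edit Distance

**Theorem 1 (Concentration in edit distance).** *Let $H$ be branching, and let $g$ be $1$-Lipschitz for $\mathrm{ed}$. There is a function $\varphi$ with $|\varphi(m)-\varphi(m')|\le|m-m'|+\lambda$ and the following property. For every $p>0$ there is $C=C(H,p)$ such that, for all $n\ge2$:*

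*(a) $\nu\{w:\ |w|\le n,\ |g(w)-\varphi(|w|)|>C\eta(n)\}\le n^{-p}$;*

*(b) $P_{A,n}\big(|g(W)-\varphi(n)|>C\eta(n)\big)\le n^{-p}$ for every non-terminal $A$.*

We will reveal the pieces in depth-first order. The obstacle is that changing the number of stars in one piece displaces every terminal waiting on the stack, and there are typically about $\sqrt n$ of them. We show that the later pieces can be resampled so as to absorb an extra star at a polylogarithmic expected cost.

A *form* is an infinite string of terminals and stars with finitely many terminals. Given a form $\alpha$, replace the leftmost star by an independent piece, do this $N$ times, and then erase all stars. Call the resulting random string $Y_N(\alpha)$. For a finite sequence $\beta$ of pieces, let $\delta(\beta)=\sum_{\xi\in\beta}(k(\xi)-1)$ be the net number of stars it creates.

**Lemma 3 (One round of coupling).** *For every integer $D\ge1$ there is an exchangeable pair $(\beta,\beta')$ of finite sequences of pieces with the following properties.*

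*(a) $\beta$ is an i.i.d. $\mu$-sequence cut off at an independent positive length.*

*(b) The depth-first listings of the same $r\ge0$ complete $*$-trees occur in both sequences, as disjoint segments and in the same order. Call the other pieces private. The cost $\kappa=r+\sum_{\xi\text{ private}}\|\xi\|$ satisfies $\mathbb E\kappa\le CD$.*

*(c) $\Delta=\delta(\beta)-\delta(\beta')$ satisfies $|\Delta|\le D$, $\mathbb E\Delta=0$ and $\mathbb E\Delta^2\ge cD^2$.*

*Proof.* It suffices to find an exchangeable pair that satisfies (a), (b) and
$$\Pr(cD\le|\Delta|\le D)\ge c.\tag{3}$$
We then replace $\beta'$ by $\beta$ whenever $|\Delta|>D$. That event is symmetric, so this preserves exchangeability and the marginals. It at most doubles the expected cost.

For bounded $D$, take $\beta$ and $\beta'$ independent, with lengths uniform on $\{1,2\}$ and all pieces private. With positive probability the lengths differ and no piece has a star, in which case $|\Delta|=1$.

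For large $D$, let $R$ be a large integer, chosen below. Put $s=1-1/R$ and $q=1-s/\psi(s)$. Then $q\sim\gamma/(2R^2)$, where $\gamma=\mathbb Ek(k-1)>0$. Generate $\beta$ by stopping after each piece with probability $q$.

*Decomposing $\beta$.* Read $\beta$ as a leftmost derivation from $***\cdots$. Let $\zeta$ be its last piece, and let $\sigma_1,\dots,\sigma_h$ be the ancestors of $\zeta$. Let $j_0$ be the number of trees completed before the tree containing $\zeta$. Let $j_i<k(\sigma_i)$ be the number of stars of $\sigma_i$ to the left of the path to $\zeta$. Call these data the *frame*.

The remaining pieces form $r=j_0+j_1+\dots+j_h$ complete trees $T_1,\dots,T_r$. This decomposition is a bijection. Writing $\#T$ for the number of pieces of $T$, the probability of $\beta$ is
$$q\,\mu(\zeta)\prod_{i=1}^h(1-q)\mu(\sigma_i)\prod_{l=1}^r(1-q)^{\#T_l}\Pr(T_l).$$
Moreover $\mathbb E(1-q)^{\#T}=s$, because both sides are the unique fixed point in $[0,1]$ of the contraction $(1-q)\psi$. The product formula now shows:

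- Given the frame, the trees are i.i.d., with a law that does not depend on the frame.
- The variables $j_0$, $h$, $\zeta$ and the pairs $(\sigma_i,j_i)$ are independent.
- $\Pr(j_0=j)=s^j/R$, and $\zeta\sim\mu$.
- $h$ is geometric with ratio $\theta=(1-q)(1-\psi(s))/(1-s)=1-qR$.
- Each pair $(\sigma_i,j_i)$ has law $(1-q)\mu(\sigma)s^j/\theta$ on $\{0\le j<k(\sigma)\}$.

*The coupling.* Sample $r$, and then two frames that are conditionally independent given $r$. Fill both with the same $r$ trees. The means of $j_0$ and $h$ are $O(R)$, and the moments of $\|\sigma_i\|$ are bounded uniformly in $R$. Hence $\mathbb E\kappa\le CR$.

Let $V=k(\zeta)+\sum_{i\le h}(k(\sigma_i)-1)$, and define $V'$ from the second frame. Since $\delta(\beta)=V-r-1$, we have $\Delta=V-V'$.

As $R\to\infty$, the variable $\gamma h/(2R)$ converges in law to a standard exponential, and $\mathbb E(k(\sigma_i)-1)\to\gamma$. So $V/R$ converges in law to an exponential with mean $2$. For large $R$, the events $\mathcal A_1=\{V\le R\}$ and $\mathcal A_2=\{2R\le V\le3R\}$ therefore have probability at least $c$.

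On either event, $j_1+\dots+j_h\le V\le3R$. Since $j_0$ is independent of the rest of the frame, every integer $t\in[3R,4R)$ satisfies
$$\Pr(\mathcal A_i,\ r=t)\ge \Pr(\mathcal A_i)\,s^{4R}/R\ge c/R,\qquad \Pr(r=t)\le1/R.$$
By conditional independence,
$$\Pr(|\Delta|\ge R)\ge\sum_{3R\le t<4R}\frac{\Pr(\mathcal A_1,\ r=t)\Pr(\mathcal A_2,\ r=t)}{\Pr(r=t)}\ge c^2.$$
On the other hand, $\Pr(|\Delta|>D)\le2\mathbb EV/D\le CR/D$. Taking $R=\lfloor\epsilon D\rfloor$ for a small constant $\epsilon$ gives (3). ∎

**Lemma 4 (Absorbing a star).** *Let $n\ge3$, $N\le n$ and $\Gamma\ge\log^2n$. Suppose the form $\alpha$ has no more than $\Gamma$ consecutive terminals. Then there is a coupling with*
$$\mathbb E\,\mathrm{ed}\big(Y_N(*\alpha),Y_N(\alpha)\big)\le C\Gamma\log n.$$

*Proof.* We generate the pieces of the two derivations in rounds. Let $D$ be the surplus of stars in the first derivation, so that initially $D=1$. In each round, draw $(\beta,\beta')$ from Lemma 3. Give $\beta$ to the first derivation and $\beta'$ to the second, and replace $D$ by $D+\Delta$. Stop when $D=0$ or $D\ge n$, and from then on give both derivations the same independent pieces. By Lemma 3(a), each derivation receives an i.i.d. $\mu$-sequence.

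*Total cost.* Let $\kappa_{\rm tot}$ be the sum of the costs of all rounds. The function $\Phi(y)=y\log(2n/y)$ is non-negative on $[0,2n]$, and $\Phi''\le-1/(2D)$ on $(0,2D]$. Thus each round satisfies
$$\mathbb E\Phi(D+\Delta)\le\Phi(D)-\frac{\mathbb E\Delta^2}{4D}\le\Phi(D)-c\,\mathbb E\kappa .$$
Summing over the rounds gives $\mathbb E\kappa_{\rm tot}\le C\Phi(1)\le C\log n$. In particular, the rounds end almost surely. Since $D$ is a non-negative martingale, they end with $D\ge n$ with probability at most $1/n$.

*Edit distance.* Among the first $N$ pieces of the two derivations, consider those with more than $\Gamma$ terminals. Let $X$ be their total number of terminals. By Lemma 2, $\mathbb EX\le C$. Deleting all newly generated terminals shows that the distance never exceeds $2n\Gamma+X$.

Suppose the rounds end with $D=0$. Each private piece or shared tree replaces one star. So the rounds do not reach beyond the prefix $\alpha_1$ of $\alpha$ that ends at its $\kappa_{\rm tot}$-th star. Write $\alpha=\alpha_1\alpha_2$, and note that $\alpha_1$ has at most $\Gamma\kappa_{\rm tot}$ terminals.

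At the end of the rounds, delete from both forms the terminals of $\alpha_1$ and of the private pieces. What remains of each form is the yield of the shared trees, then some stars, then $\alpha_2$. The numbers of stars agree because $D=0$. The reduced forms are therefore equal, and they stay equal afterwards.

It follows that the non-private pieces of the two derivations correspond in order of generation, and their terminals have the same left-to-right order relative to each other and to $\alpha_2$. Among the first $N$ pieces, the numbers of non-private pieces differ by at most $\kappa_{\rm tot}$. Deleting the terminals of the excess pieces as well gives a common string. So the distance is at most $4\Gamma\kappa_{\rm tot}+X$.

The expected distance is thus at most $4\Gamma\,\mathbb E\kappa_{\rm tot}+2\Gamma+\mathbb EX$. ∎

*Proof of Theorem 1.* We may assume that $n$ is large. Fix $N\le2n$, and let $Y_N=Y_N(***\cdots)$ be generated by the pieces $\xi_1,\dots,\xi_N$. Before step $i$ the form is $v*\alpha$, where $v$ is a terminal string. Let $\mathcal G_i$ be the event that $\alpha$ has no more than $\Gamma=C\log^2n$ consecutive terminals.

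*The events $\mathcal G_i$ are likely.* A run of terminals between two stars starts out empty or inside one piece. It changes only when the star before it is replaced. Each time this happens, the run joins $v$ with probability $\Pr(k=0)$, and otherwise it grows by part of one piece. So the probability that some run grows more than $t$ times is at most $2n(1-\Pr(k=0))^t$. The probability that some piece is longer than $t$ is at most $Cne^{-ct}$. Taking $t=C\log n$, all the $\mathcal G_i$ hold except with probability $n^{-p-2}$.

*Martingale differences.* Let $X_i$ be the $i$-th difference of the Doob martingale of $g(Y_N)$. Given the first $i-1$ pieces, $X_i$ is the centered value of
$$m(\xi_i),\qquad\text{where } m(\xi)=\mathbb E\,g\big(v\,Y_{N-i}(\xi\alpha)\big).$$
Delete the terminals of $\xi$, and then remove its stars one at a time using Lemma 4, with $2n$ in place of $n$. On $\mathcal G_i$ this gives
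$$\big|m(\xi)-\mathbb E\,g(v\,Y_{N-i}(\alpha))\big|\le C\|\xi\|\log^3n.$$
Hence $|X_i|\le B\|\xi_i\|$ on $\mathcal G_i$, where $B=C\log^3n$.

The event $\mathcal G_i$ is determined by the first $i-1$ pieces, so the $X_i\mathbf 1_{\mathcal G_i}$ are also martingale differences. By the exponential tail of $\|\xi_i\|$, their conditional moment generating functions at $t$ are at most $\exp(CB^2t^2)$ for $|t|\le c/B$. Apply Chernoff's bound with $t=\pm B^{-1}\sqrt{\log n/n}$, and apply Bernstein's inequality to $|Y_N|=\sum_i|\xi_i|$. Except with probability $3n^{-p-2}$,
$$|g(Y_N)-\mathbb Eg(Y_N)|\le C\eta(n)\quad\text{and}\quad\big||Y_N|-\lambda N\big|\le C\eta(n).\tag{4}$$

*Part (a).* Set $\varphi(m)=\mathbb Eg(Y_{\lfloor m/\lambda\rfloor})$. The string $Y_{N+1}$ arises from $Y_N$ by $|\xi_{N+1}|$ insertions, so $\mathbb Eg(Y_N)$ is $\lambda$-Lipschitz in $N$. This gives the stated regularity of $\varphi$. It also shows that (4) implies $|g(Y_N)-\varphi(|Y_N|)|\le C\eta(n)$.

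The weight in $\nu$ of a forest with $N$ pieces is exactly the probability that $\xi_1,\dots,\xi_N$ is its depth-first listing. In that case its yield is $Y_N$. Summing over $N\le2n$ proves (a).

*Part (b).* Only large $A$ need an argument. By (2), conditioning on length $n$ multiplies probabilities by at most $Cn^{3/2}$. If $A\ne S$, plug the tree into a fixed derivation $*\Rightarrow^*uAv$. If $A=S$, do this to each large child of the root, and discard the other child if there is one. Either way we obtain a forest of $*$-trees, at the price of $O(1)$ edits and a constant factor in probability. Now apply (a) with $p+2$ in place of $p$. ∎

## 6 Approximation Power of Bounded Context

We first show that the optimal score is nearly a linear function of the length.

**Theorem 2 (Growth of the optimal score).** *Let $G$ be smooth and $H$ branching. There is a constant $f$ such that, for every non-terminal $A$ of $H$ and every $n$,*
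$$\mathbb E_{W\sim P_{A,n}}|F(W)-fn|\le C\eta(n).$$

*Proof.* By Lemma 1(b), Theorem 1 applies to $F$ after rescaling. Let $\varphi$ be the resulting function. By Theorem 1(b), and since $|F(W)|\le Cn$, it suffices to prove $|\varphi(n)-fn|\le C\eta(n)$. Call a string or a forest *bad* if it falls in the exceptional set of Theorem 1(a) with $p=10$.

*Step 1: for all $0\le m\le n$,*
$$\varphi(n)\ge\varphi(m)+\varphi(n-m)-C\eta(n).\tag{5}$$
If $m$ or $n-m$ is bounded, this follows from the regularity of $\varphi$. Otherwise, by (2), two independent $*$-trees have yields $u,v$ of lengths $m,n-m$ with probability at least $cn^{-3}$. Each of $u$, $v$ and $uv$ is bad with probability at most $n^{-10}$. Choose an outcome with these lengths in which none is bad, and apply Lemma 1(a).

*Step 2: for all large $n$, there is $m\in[n/3,2n/3]$ with*
$$\varphi(n)\le\varphi(m)+\varphi(n-m)+C\eta(n).\tag{6}$$
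Mark two terminals of a $*$-tree, possibly the same one. The pieces on the paths from the root to the marks form the *skeleton*. The complete trees hanging from the skeleton between the marks form the *inner forest*, and the other hanging trees form the *outer forest*.

We claim that some $*$-tree with $n$ terminals has all of the following properties:

1. Its yield is not bad, and its pieces have size at most $\log^2n$.
2. Its height is less than $h=\lceil\sqrt n\log^2n\rceil$.
3. For every choice of marks, neither forest is bad.

A $*$-tree has $n$ terminals with probability at least $cn^{-3/2}$. It suffices to show that each property removes probability $o(n^{-3/2})$. For property 1, this follows from Theorem 1(a) and a union bound over the first $2n$ pieces.

For property 2, let $s$ be the probability that a $*$-tree has at most $n$ terminals. By (2), $s\le1-c/\sqrt n$. Consider the paths of length $h$ from the root all of whose hanging trees have at most $n$ terminals. Their expected number is at most
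$$\big(\mathbb E\,k s^{k-1}\big)^h\le\big(1-(1-s)\Pr(k\ge2)\big)^h\le e^{-c\log^2n}.$$

For property 3, sum $\prod\mu(\xi)$ over all marked skeletons of height less than $h$. The piece where the paths to the marks separate contributes at most $\mathbb E\|\xi\|^2$. Any other piece containing a mark contributes $\lambda$, and every remaining piece contributes $\mathbb Ek=1$. There are three path lengths to choose, so the sum is $O(n^3)$. Given the skeleton, each of the two forests consists of a fixed number of independent $*$-trees, and so is bad with probability at most $n^{-10}$. The total is $O(n^{-7})$, which proves the claim.

Let $w$ be the yield of such a tree, and write $w=uvu'$ as in Lemma 1(c). Mark the first and last terminals of $v$. The skeleton has $O(\eta(n))$ terminals, so $v$ and $uu'$ are within that many edits of the yields of the inner and outer forests. Hence
$$F(v)\le\varphi(|v|)+C\eta(n),\qquad F(uu')\le\varphi(n-|v|)+C\eta(n).$$
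Since also $\varphi(n)\le F(w)+C\eta(n)$, we obtain (6) with $m=|v|$.

*Step 3: combining the inequalities.* Let $f=\limsup\varphi(n)/n$. Applying (5) to equal halves along $n,2n,4n,\dots$ and summing the errors gives $\varphi(n)\le fn+C\eta(n)$.

For the other direction, fix a large $n$. Choose $n'>n$ with $\varphi(n')/n'\ge f-\eta(n)/n$. Starting from $n'$, apply (6) repeatedly, each time keeping the part with the larger ratio $\varphi(m)/m$. Stop on reaching a length $m\in(n/3,n]$.

A step from length $\ell$ lowers the ratio by at most $C\eta(\ell)/\ell$. The lengths shrink geometrically, so these errors sum to $O(\eta(n)/n)$. Thus $\varphi(m)\ge fm-C\eta(n)$, and (5) gives
$$fn-\varphi(n)\le f\cdot(n-m)-\varphi(n-m)+C\eta(n).$$
Since $n-m<2n/3$, iterating this inequality yields $fn-\varphi(n)\le C\eta(n)$. ∎

The *block parser* cuts the sentence into consecutive blocks of $b=\lfloor L/4\rfloor$ words, the last of which may be shorter. It finds a tree of optimal score for each block, and joins these trees in right-branching order.

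**Theorem 3 (Bounded context suffices).** *Let $G$ be smooth and $H$ branching. The tree $\hat\tau$ of the block parser is induced by a syntactic distance $d_t$ with context $(t,w_{t-L},\dots,w_{t+L})$, where the sentence is padded at both ends. It is also produced by a transition-based parser with look-ahead $L$. For all $4\le L\le n$,*
$$\mathbb E_{W\sim P_n}\,\mathrm{loss}(W,\hat\tau)\le C\,n\,\frac{\log^5L}{\sqrt L}.$$

*Proof.* At a boundary between blocks, set $d_t=b+1/t$. Inside a block, use the assignment of Li and Risteski (2021, Theorem 1): let $d_t$ be $b$ minus the depth, in the block's tree, of the lowest common ancestor of $w_{t-1}$ and $w_t$. These distances induce $\hat\tau$ without ambiguity. A transition-based parser opens one constituent before each block except the last, builds the block's tree, and closes the open constituents at the end.

To bound the loss, consider the tree of $H$ that generated $W$. Call a node *maximal* if its span lies inside a block and its parent's span does not. The yields $v$ of the maximal nodes partition the sentence, and they partition each block. Joining trees as in Lemma 1(a) gives
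$$F(W,\hat\tau)\ge\sum_v\big(F(v)-M\big).$$
Condition on the label $A$ of a node, on its span, and on the tree outside it. This determines whether the node is maximal, and its yield then has law $P_{A,|v|}$. Let $m_\ell$ be the expected number of maximal nodes of length $\ell$. Since $\sum_v|v|=n$, Theorem 2 gives
$$\mathbb E\big[F(W)-F(W,\hat\tau)\big]\le C\eta(n)+C\sum_{\ell\le b}m_\ell\,\eta(\ell).\tag{7}$$

It remains to bound $m_\ell$. Fix adjacent intervals of lengths $\ell$ and $\ell'$, and put $r=n-\ell-\ell'+1$. The probability that they are the spans of two siblings is at most
$$C\,(\ell\,\ell'\,r/n)^{-3/2}.$$
Indeed, by (2) the two subtrees have total weights $O(\ell^{-3/2})$ and $O(\ell'^{-3/2})$. The surrounding trees have total weight $O(r^{-3/2})$, as one sees by filling the hole with a fixed tree. Conditioning on the length contributes $O(n^{3/2})$.

Suppose first that the sibling has length $\ell'\le n/4$, so that $r\ge n/2$. For the node of length $\ell$ to be maximal, a block boundary must lie inside its sibling or between the two. This leaves at most $2n\min(1,\ell'/b)$ placements. If instead $\ell'>n/4$, there are at most $2r$ placements. Therefore
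$$m_\ell\le C\ell^{-3/2}\Big(n\sum_{\ell'\ge1}\ell'^{-3/2}\min(1,\ell'/b)+\sum_{r\le n}r^{-1/2}\Big)\le C\ell^{-3/2}\frac n{\sqrt b}.$$
Substitute this in (7), and use (1) and $\sum_{\ell\le b}\ell^{-3/2}\eta(\ell)\le C\log^5L$. ∎

*Remark.* The block parser takes time $O(nL^2)$ with the CKY algorithm. An expected loss of $\epsilon$ per word is therefore attainable in time $n\cdot\tilde O(\epsilon^{-4})$.

Closeness in likelihood has a structural consequence. Replace the log-probabilities of $G$ by an arbitrary vector $\omega$ of negative rule weights. The proofs above do not use the normalization of $G$, so they apply to the resulting score $F_\omega$.

**Corollary 1 (Rule frequencies).** *Fix a branching $H$. For Lebesgue-almost every $\omega$ there is a constant $C_\omega$ with the following property. Let $T^*$ be an optimal labeled tree, let $\hat T$ be the labeled tree of the block parser, and let $\mathrm{cnt}(T)$ count the uses of any fixed rule. Then*
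$$\limsup_{n\to\infty}\frac1n\,\mathbb E\big|\mathrm{cnt}(\hat T)-\mathrm{cnt}(T^*)\big|\le C_\omega L^{-1/4}\log^{5/2}L.$$

*Proof.* By Theorem 2, $F_\omega(W)/n\to f(\omega)$ in mean. The limit is convex in $\omega$, so it has a second-order expansion at almost every $\omega$. Let $e$ be the unit vector of the rule. For every tree $T$ and small $t$,
$$t\,\mathrm{cnt}(T)\le\big(F_{\omega+te}(W)-F_\omega(W)\big)+\big(F_\omega(W)-\mathrm{score}_\omega(T)\big).$$
Apply this with both signs of $t$, to $T\in\{T^*,\hat T\}$. With $\epsilon=C\log^5L/\sqrt L$, it gives
$$\limsup_{n\to\infty}\mathbb E\big|\mathrm{cnt}(T)/n-\partial_ef(\omega)\big|\le C_\omega|t|+\epsilon/|t|.$$
Take $|t|=\sqrt\epsilon$ when $\epsilon$ is small. Otherwise the claim is trivial. ∎

## 7 Approximation Power of Left-to-Right Parsing and Beam Search

We now take $G=G_\star$, which is smooth. A parser may try to avoid guessing by paying for a few non-core rules and rematching the brackets. The proof has to account for all such rematchings.

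A *defect* of a labeled tree is a binary node with a non-core rule, or a leaf whose type differs from its terminal. Let $\mathrm{def}(w,\tau)$ be the least number of defects in a labeling of $\tau$. The best labeling has weight $(2/3)^{\mathrm{def}(w,\tau)}\prod_tu(w_t)$, so
$$\mathrm{loss}(w,\tau)=\log(3/2)\,\Big(\mathrm{def}(w,\tau)-\min_{\tau'}\mathrm{def}(w,\tau')\Big).\tag{8}$$
When matching brackets, we ignore fillers, and either closing bracket may close $o$.

**Lemma 5 (Typical sentences).** *If $H=G_\star$, then under $P_n$ the words are i.i.d. with law $u$, and $\mathbb E\min_\tau\mathrm{def}(W,\tau)\le C\sqrt n$.*

*Proof.* For all $a$ and $b$, the weights of $a^+\to b$ and $a^-\to b$ sum to $\frac43u(b)$. Binary rules ignore the signs. So the total weight of a sentence of length $n$ is proportional to $\prod_tu(w_t)$.

By induction, every matched pair, together with its contents, can be derived from $E$ without defects. To do so, list the contents and the closing bracket in right-branching order. Use $E\to QY$ if the contents begin with $x$ and the closing bracket is $c_1$, and use $E\to oY$ otherwise.

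Join the outermost matched pairs and the leftover words arbitrarily. This costs at most one defect for each gap not enclosed by a matched pair. If the gap after $w_t$ is not enclosed, then the prefix has no unmatched opening bracket or the suffix has no unmatched closing bracket. Each of these events requires a centered random walk to stay on one side of zero. Their probabilities are $O(t^{-1/2})$ and $O((n-t)^{-1/2})$, and we sum over $t$. ∎

Call a pair of brackets at positions $i<j$ *consistent* with $\tau$ if $w_{i+1}\ne x$ or $w_j=c_{\chi_i}$.

**Lemma 6 (Few defects force consistency).** *If $\mathrm{def}(w,\tau)\le k$, then one can delete at most $6k$ brackets so that the remaining brackets are balanced and all their matched pairs are consistent with $\tau$. Consistency refers to positions in the original sentence.*

*Proof.* Take a labeling with at most $k$ defects, and treat the root label as $E$. Link each non-defective binary node to its children, except children labeled $E$ or of type $x$. By the form of the core rules, the links make up disjoint paths.

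Every non-defective bracket leaf is an end of such a path. The other end is a defect, a child of a defect, or another non-defective leaf. In the last case, the top of the path is a non-defective $E$-node. The two leaves are its first and last words, an opening and a closing bracket, and we pair them.

At most $k+3k$ brackets are defective or unpaired, and we delete them. The pairs are ends of constituents, so they do not cross. They are therefore the matching of the remaining brackets.

Consider a pair $(i,j)$ with $w_{i+1}=x$. If its rule is $E\to QY$, then $\chi_i=1$ and $w_j=c_1$. If its rule is $E\to oR_0$, then $\chi_i=0$ and $w_j=c_0$. The only other possibility is $E\to oR_1$. Following left children from $R_1$ through non-defective nodes leads to the terminal $o$, so in this case the span of some defect begins at position $i+1$. There are at most $k$ such pairs, and we delete them too. ∎

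**Theorem 4 (Limitation of left-to-right parsing and beam search).** *Let $G=H=G_\star$. Fix a parser with look-ahead $L\ge0$ and beam width $K\ge1$, and put $\Lambda=L+\log^2K+2$. If $n\ge C\Lambda\log^2\Lambda$, then with probability at least $0.9$ under $P_n$, its output $\tau$ satisfies*
$$\mathrm{loss}(W,\tau)\ge\frac{c\,n}{\sqrt\Lambda\,\log\Lambda}.$$

*Proof.* Choose a small constant $\epsilon>0$, and set
$$h=\big\lceil L+1+\epsilon^{-2}\log^2K\big\rceil,\qquad\ell=2h,\qquad k=\frac{\epsilon n}{\sqrt\ell\,\log\ell}.$$
Extend $W$ to an infinite i.i.d. sequence, and number its brackets. Let $U_i=+1$ if the $i$-th bracket opens, and $U_i=-1$ otherwise. The sequence $U$, the positions of the fillers, and the colors of the closing brackets are independent. Call a pair of brackets *long* if their numbers differ by more than $\ell$.

*Many long pairs survive any deletion.* Split the first $n/2$ brackets into groups of $2\ell$. Call a group *rising* if its partial sums of $U$ are at least $\sqrt\ell$ at all times from $\ell$ to $2\ell$. Groups rise independently, each with probability at least $c$ by Donsker's theorem. So there is an absolute constant $c'$ such that, with probability at least $0.98$, the sentence has at least $n/2$ brackets and at least $2c'n/\ell$ rising groups.

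Delete at most $6k$ brackets so that the rest of the sentence is balanced. If a rising group loses $d$ brackets, its partial sums change by at most $d$. For each level $1\le y\le\lceil\sqrt\ell\rceil-d$, take the last step from $y-1$ to $y$ in the first half of the group. This is an opening bracket whose partner lies beyond the group. Thus, for small $\epsilon$, the number of long pairs is at least
$$2c'n/\sqrt\ell-6k\ge c'n/\sqrt\ell.$$

*Long pairs require guessing.* Call the multiples of $h$ *checkpoints*. At a checkpoint $t$, the prefix $w_1\dots w_{t+L}$ determines a list of at most $K$ candidates for $(\chi_1,\dots,\chi_{t-2})$, which we order lexicographically. A *certificate* consists of:

- the number of brackets in the sentence;
- a set of at most $6k$ bracket numbers to delete;
- a rank in $\{1,\dots,K\}$ for each checkpoint.

There are at most $n(en/6k)^{6k}K^{n/h}$ certificates.

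Fix $U$ and a certificate whose remaining brackets are balanced and contain at least $c'n/\sqrt\ell$ long pairs. Consider a long pair at positions $i<j$. The first checkpoint $t\ge i+2$ satisfies $t+L\le i+2h<j$. So the rank at $t$ gives a prediction of $\chi_i$ that depends only on the words before position $j$. If the rank exceeds the length of the list, let the prediction be $0$.

Say that the certificate *succeeds* if its number of brackets is correct and every long pair is consistent with its prediction. Given also the positions of the fillers, the colors are independent fair bits. Revealing them from left to right, the probability of success is at most $2^{-z}$, where $z$ counts the long pairs whose opening bracket is followed by $x$. Given only $U$, each bracket is followed by $x$ independently with probability $1/3$. So the certificate succeeds with probability at most $(5/6)^{c'n/\sqrt\ell}$.

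*Union bound.* The logarithm of the number of certificates is at most
$$\log n+6k\log\frac{en}{6k}+\frac nh\log K\le\log n+C\epsilon\log(1/\epsilon)\frac n{\sqrt\ell},$$
with $C$ independent of $\epsilon$. Fix $\epsilon$ small enough, and then take the constant in the assumption on $n$ large. The probability that any such certificate succeeds is then at most $0.02$.

On the event of probability $0.98$ above, if $\mathrm{def}(W,\tau)\le k$, then Lemma 6 and the true ranks supply a successful certificate. Hence $\mathrm{def}(W,\tau)>k$ with probability at least $0.96$.

By Lemma 5 and Markov's inequality, $\min_{\tau'}\mathrm{def}(W,\tau')\le C\sqrt n\le k/2$ with probability at least $0.98$. The theorem follows from (8), since $\ell=\Theta(\Lambda)$. ∎

*Remark.* The parser may know $n$ and the grammar, and its computation is unrestricted. The bound extends to randomized parsers by fixing their random bits.

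Finally, Theorem 3 needs an assumption on the sentences. Let $H_{\rm lin}$ be the Chomsky normal form of
$$S\to o\,x\,S\,c_0\mid o\,x\,S\,c_1\mid x\mid xx\mid xxx,$$
with the five alternatives equally likely. It satisfies conditions 1 and 3 of Definition 4.2, but not condition 2.

**Theorem 5 (Branching is necessary).** *Let $G=G_\star$ and $H=H_{\rm lin}$. For large $n$, every parser with look-ahead $L\le n/100$ and beam width $1$ has loss at least $cn$, with probability at least $1-e^{-cn}$.*

*Proof.* The sentence consists of $(ox)^m$, then one to three fillers, then $m$ closing brackets with independent fair colors. Here $m\ge n/3-1$ is determined by $n$. By the construction in Lemma 5, the sentence has a parse with no defects.

Take $h=L+1$ and $\ell=2h$ in the previous proof. Any balanced set of brackets that remains after at most $6\epsilon n$ deletions has at least $m-3\epsilon n-h\ge n/4$ long pairs. Every opening bracket is followed by $x$, so all these pairs are consistent with probability at most $2^{-n/4}$. By Lemma 6 and a union bound,
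$$\Pr\big(\mathrm{def}(W,\tau)\le\epsilon n\big)\le(e/6\epsilon)^{6\epsilon n}\,2^{-n/4}.$$
This is exponentially small for a small constant $\epsilon$, and (8) completes the proof. ∎

## 8 Conclusion

We measured the cost of limited context in log-likelihood. For every smooth PCFG, a context of $L$ words loses at most $\tilde O(L^{-1/2})$ per word on sentences from a branching grammar. One fixed grammar shows that this exponent is optimal, even with unbounded left context and a beam of width $e^{\sqrt L}$.

Several questions remain. Our upper and lower bounds differ by a factor of $\log^6L$. We have not determined the best general rate for a wide beam with no look-ahead. The constants depend on the grammars and may be large, so the results describe long sentences and make no numerical prediction for treebanks. Finally, parses with nearly equal likelihoods and rule frequencies can still have different brackets, so our upper bound does not by itself control the F1 score.
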